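\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\numberwithin{equation}{section}

\def\RR{{\mathbb{R}}}
\def\PP{{\mathbb{P}}}
\def\EE{{\mathbb{E}}}
\def\bigO{\mathcal{O}}
\def\CC{\mathcal{C}}
\def\MM{\mathcal{M}}
\DeclareMathOperator{\med}{med}

\title[The smoothed complexity of envy-free cake cutting]{Envy-free cake cutting:\\ a nearly quadratic number of queries\\ after a small random perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to a polylogarithmic factor, the smoothed query complexity of dividing a whole cake among $n$ players with no envy. An adversary fixes the preferences. The weights that each player gives to two known intervals are then randomly perturbed, with a parameter $\phi$ bounding how concentrated these weights are. We give a deterministic algorithm in the Robertson--Webb model which always returns an exactly envy-free division, and whose number of queries satisfies
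$$\EE\big(C(\mu_1,\ldots,\mu_n)\big)=\bigO\big(n^2\log^{c}(n\phi)\big)$$
for a large absolute constant $c$. This covers the two probabilistic models of Ch\`eze, provided that the noise has a bounded density and that the shapes of the measures inside the witness intervals are fixed in advance. Ch\`eze's bound was $n^{12}$ with high probability, and the best deterministic worst-case bound in the literature is Aziz's $\bigO(n^6\log n)$.

We also give a perturbed instance, with $\phi$ polynomial in $n$, on which deterministic algorithms need $\Omega(n^2)$ queries for an envy-free division and $\Omega(n^3)$ queries for a super envy-free division. Thus the exponent $2$ is optimal, and it cannot be reached through super envy-freeness, the route taken by Ch\`eze.
\end{abstract}

\maketitle

\section*{Introduction}
This article is about sharing a heterogeneous divisible good, such as land or time, among $n\geq2$ players. The good is the cake $\CC=[0,1]$, and the preferences of player $i$ are described by an absolutely continuous probability measure $\mu_i$. A \emph{piece} is a finite union of intervals. A \emph{division} is a partition $\CC=\CC_1\sqcup\ldots\sqcup\CC_n$ into pieces, where player $i$ receives $\CC_i$. Two notions of fairness will concern us.
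\begin{enumerate}
\item[$\bullet$] A division is \emph{envy-free} if $\mu_i(\CC_i)\geq\mu_i(\CC_j)$ whenever $i\neq j$.
\item[$\bullet$] It is \emph{super envy-free} \cite{Barbanel} if $\mu_i(\CC_i)>1/n>\mu_i(\CC_j)$ whenever $i\ne j$.
\end{enumerate}

In the model of Robertson and Webb \cite{RW}, a mediator learns about the measures through two kinds of queries.
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$.
\item $cut_i(x,a)$ returns the smallest $y\geq x$ such that $\mu_i([x,y])=a$.
\end{enumerate}
Only queries are counted. We write $C(\mu_1,\ldots,\mu_n)$ for their number.

Brams and Taylor \cite{BT} found a finite envy-free algorithm, and Aziz and Mackenzie \cite{AM} found one whose complexity is bounded by a tower of six $n$'s. The bounds fell quickly in 2026. Ye and Bai \cite{YB} obtained $n^{\bigO(1)}2^n$ queries. Mackenzie and Suzuki \cite{MS}, then Farhadi and Hajiaghayi \cite{FH}, gave randomized algorithms with polynomial expected complexity. Aziz \cite{Aziz} gave a deterministic algorithm with $\bigO(n^6\log n)$ queries; he also reports a note of Mackenzie and Suzuki announcing $\widetilde\bigO(n^5)$ expected queries. On the other side stands Procaccia's lower bound $\Omega(n^2)$ \cite{Procaccia}, extended to randomized algorithms in \cite{FH}.

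The study of typical inputs was started by Ch\`eze \cite{Cheze}. He partitions the cake into witness intervals $W_1,\ldots,W_n$ and takes a random \emph{witness matrix}
$$\MM=\big(\mu_i(W_j)\big)=(m_{ij}),\qquad m_{ij}=\frac{X_{ij}}{\sum_k X_{ik}},$$
under one of two hypotheses.
\begin{enumerate}
\item[$\bullet$] $H_1$ (full independence): the $X_{ij}$ are independent standard exponential variables.
\item[$\bullet$] $H_2(\varepsilon)$ (smoothed analysis, in the spirit of \cite{ST}): $X_{ij}=a_{ij}+\varepsilon_{ij}$, where $(a_{ij})$ is any stochastic matrix with entries larger than $\varepsilon$, and the $\varepsilon_{ij}\in(-\varepsilon,\varepsilon)$ are centered, independent and identically distributed.
\end{enumerate}
He analyses Webb's super envy-free algorithm \cite{Webb} through the smallest singular value of $\MM$, and obtains fewer than $n^{12}$ queries with probability tending to one. His method gives no bound on the expectation. The recent worst-case algorithms give one, but it is still far from $n^2$. This leads to the following question.

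\medskip
\emph{What is the true exponent of envy-free cake cutting, once arbitrary preferences have been slightly perturbed?}
\medskip

We show that it is $2$. Only two witness intervals need to be perturbed. Our hypothesis depends on a parameter $\phi\geq1$.

\medskip
\emph{$H_3(\phi)$: The mediator knows two disjoint intervals $W_1,W_2$. There are non-random probability measures $\nu_i$ on $W_1$ and $\nu_i'$ on $W_2$, and positive random weights $x_i,x_i'$, such that $\mu_i=x_i\nu_i$ on $W_1$ and $\mu_i=x'_i\nu'_i$ on $W_2$. For all $i\neq j$, all $\beta>0$ and all intervals $I\subset\RR$,
$$\PP\big(\min(x_i,x_i')\leq\beta\big)\leq\phi\beta,\qquad
\PP\Big(\ln\frac{x_i'}{x_i}-\ln\frac{x_j'}{x_j}\in I\Big)\leq\phi\,|I|.$$}

The shapes $\nu_i,\nu_i'$ are arbitrary. The mediator knows neither them nor $\phi$, and nothing is assumed outside $W_1\cup W_2$.

\begin{Thm}\label{thm:main}
There are absolute constants $c_0,c$ and a deterministic algorithm in the Robertson--Webb model which returns an envy-free division for every input and has the following property. If $H_3(\phi)$ holds, then for all $\ell\geq c_0\log_2(n\phi)$,
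$$\PP\big(C(\mu_1,\ldots,\mu_n)>n^2\ell^{\,c}\big)\leq2^{-\ell/2}.$$
In particular, $\EE\big(C(\mu_1,\ldots,\mu_n)\big)=\bigO\big(n^2\log^c(n\phi)\big)$.
\end{Thm}

\noindent\textbf{Examples.} In the first two examples the shapes inside the witness intervals are fixed before $\MM$ is drawn, and we use $\ln(x_i'/x_i)=\ln X_{i2}-\ln X_{i1}$.

\noindent$\bullet$ Under $H_1$, we have $\PP(m_{ij}\leq\beta)\leq n\beta$ and $\ln X_{i2}$ has density at most $1$. Hence $H_3(2n)$ holds.

\noindent$\bullet$ Under $H_2(\varepsilon)$, suppose that the noise has density at most $f$. As $n\varepsilon<1$, we have $\sum_kX_{ik}\leq2$. Thus $\PP(m_{ij}\leq\beta)\leq2f\beta$ and $\ln X_{i2}$ has density at most $2f$. Hence $H_3(4f)$ holds.

\noindent$\bullet$ One random number per player is enough. Take any measures which give each half of the cake a value at least $n^{-100}$. Multiply $\mu_i$ on the right half by $e^{\xi_i}$, with the $\xi_i$ independent and uniform in $[-n^{-100},n^{-100}]$, and normalize. Then $\phi$ is polynomial in $n$, and the expected number of queries is $\bigO(n^2\log^cn)$.

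\medskip
Fixed shapes and a bounded density are usual in smoothed analysis. They are nevertheless restrictions compared with \cite{Cheze}, where only the law of $\MM$ is prescribed. Also, our exponent $c$ is a few hundred, so the result is an asymptotic one.

The second theorem shows that $n^2$ cannot be lowered, and that no improvement of Webb's algorithm could give Theorem~\ref{thm:main}.

\begin{Thm}\label{thm:lower}
Let $n$ be large and $W_j=[(j-1)/n,j/n]$. There is a stochastic matrix $(a_{ij})$, with entries at least $1/(4n)$, with the following property. Let $\MM=(m_{ij})$ be stochastic with $|m_{ij}-a_{ij}|\leq n^{-3}$, and let $\mu_i$ have constant density $nm_{ij}$ on $W_j$. Then $\MM$ is non-singular, and on this input:
\begin{enumerate}
\item every deterministic algorithm which returns an envy-free division for all inputs uses $\Omega(n^2)$ queries;
\item every deterministic algorithm which returns a super envy-free division for all inputs with non-singular witness matrix uses $\Omega(n^3)$ queries.
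\end{enumerate}
\end{Thm}

With this matrix $(a_{ij})$ and uniform noise, every outcome of $H_2(n^{-4})$ satisfies $|m_{ij}-a_{ij}|\le n^{-3}$, and $H_3(2n^4)$ holds. So both theorems apply to one and the same distribution. Part (1) is essentially Procaccia's argument. As for part (2), Mehra and Psomas \cite{MP} showed that even some relaxations of super envy-freeness admit no bounded algorithm on general inputs. Our bound concerns inputs on which Webb's algorithm is polynomial.

\medskip
\noindent\textbf{Strategy of the algorithm and structure of the paper.}
Removing the last trace of envy requires strict advantages, as in \cite{BT}. Webb creates them by spreading every share over all the witness intervals. We create them by letting the players choose. We build polylogarithmically many \emph{currencies}, which are partial allocations with extremely small envy. When a group is offered two baskets of currencies and each member takes the one she prefers, the members who choose differently gain an advantage over one another. The perturbation guarantees that some such offer splits the group in a balanced way. We repeat this at decreasing scales until all players are separated. An approximate division of the remaining cake then suffices.

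Section~\ref{sec:algo} gives the algorithm, taking two propositions for granted. Section~\ref{sec:complexity} deduces Theorem~\ref{thm:main}. Section~\ref{sec:constr} proves the two propositions, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{The algorithm}\label{sec:algo}
\subsection{Currencies}
The mediator keeps a finite set of marked points. They divide the cake into \emph{cells}, whose values are known for all players. Marking a new point costs $n$ evaluations. A \emph{prefix} of a piece $P$ is a set $P\cap[0,y]$. If $P$ is a union of cells, one cut query finds its shortest prefix having a given value for a given player. A \emph{step} consists of at most one such query per player, followed by the marking of one point. It costs at most $2n$ queries.

Until the end of Section~\ref{sec:constr}, all pieces are unions of cells, and $Q$ is an integer larger than a suitable absolute constant such that $n\leq2^{Q/4}$. Inequalities that hold for all large $Q$ are used without comment. Inequalities between vectors of $\RR^n$ are coordinatewise, and superscripts on vectors are indices.

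\begin{Def}
A \emph{currency} with \emph{rate} $U\in\RR^n$ is a family of $nQ$ disjoint pieces, called \emph{notes}, of which $Q$ are reserved for each player. For each $i$, every note is worth at most $U_i$ to player $i$, and each of her own notes is worth at least $U_i-2^{-Q}$ to her.
\end{Def}

\begin{Prop}\label{prop:currency}
Let $R$ be a piece, with the measures rescaled so that $\mu_i(R)=1$ for all $i$. A deterministic procedure, which depends only on the rescaled measures on $R$ and uses $nQ^{\bigO(1)}$ steps, constructs $T=Q^2$ disjoint currencies inside $R$ whose rates $U^1,\ldots,U^T$ satisfy
$$U^t\leq18\,U^{t+1}\quad(t<T),\qquad \frac{2^{-\lceil t/Q\rceil}}{nQ^7}\leq U^t_i\leq2^{-\lceil t/Q\rceil}.$$
\end{Prop}

\begin{Prop}\label{prop:rest}
A deterministic procedure with $nQ^{\bigO(1)}$ steps partitions any given piece into $B_1,\ldots,B_n$ such that $\mu_i(B_i)\geq\mu_i(B_j)-2^{-Q/2}$ for all $i,j$.
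\end{Prop}

\subsection{Splitting a group of players}\label{sec:split}
Let $L$ be an integer, at least a large absolute constant $L_0$, such that $n\leq2^{L/4}$. Set
$$Q=L^5,\qquad\beta=2^{-L},\qquad\gamma=\frac1{48L},\qquad D=12L^2,\qquad h_d=4Ld.$$
Put $x_i=\mu_i(W_1)$ and $x_i'=\mu_i(W_2)$, and suppose that all these numbers are at least $\beta$. We apply Proposition~\ref{prop:currency} to $W_1$ and to $W_2$, and multiply the $i$-th coordinates of the rates by $x_i$ and $x_i'$ respectively. This gives currencies for the original measures. Denote their rates by $U^t$ in $W_1$ and by $U'^{\,t}$ in $W_2$. For integers $1\le h\leq L^4$ put
$$E^h=U^{hLQ},\qquad F^h=U'^{\,hLQ}.$$
Since $nQ^7\leq2^L$, we have
\begin{equation}\label{eq:size}
\beta^{h+2}\leq E^h_i\leq\beta^h,\qquad \beta^{h+2}\leq F^h_i\leq\beta^h.
\end{equation}

\begin{Def}
The input is \emph{$L$-generic} if $x_i,x_i'\geq\beta$ for all $i$ and if, for each $h\in\{h_1,\ldots,h_D\}$, the ratios $\rho_i=F_i^{h+2}/E_i^h$ satisfy $|\ln\rho_i-\ln\rho_j|\geq\beta$ for all $i\neq j$.
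\end{Def}

In this case \eqref{eq:size} gives
\begin{equation}\label{eq:rho}
\beta^4\leq\rho_i\leq1,\qquad|\rho_i-\rho_j|\geq\beta^5\quad(i\ne j).
\end{equation}
We would like to offer a group the choice between $F^{h+2}$ and $\rho E^h$, with $\rho$ near the median ratio. But notes cannot be divided. In the next lemma we try to imitate halving with smaller currencies. If the imitation fails, its failure splits the group.

\begin{Lem}\label{lem:split}
Suppose that the input is $L$-generic. Let $h\in\{h_1,\ldots,h_D\}$ and let $S$ be a set of at least two players. There is an integer combination $y$ of $F^{h+2}$ and of the $U^t$ with $hLQ\leq t<(h+4L)LQ$, with coefficients in $[-Q,Q]$, such that
\begin{enumerate}
\item $|y_i|\geq\beta^{h+3L+13}$ for all $i\in S$;
\item $y_i>0$ for at least $\gamma|S|$ players of $S$, and $y_i<0$ for at least $\gamma|S|$ of them.
\end{enumerate}
\end{Lem}

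\begin{proof}
Put $\theta=\beta^{h+9}$, $J=6L$, $t_0=hLQ$ and $t_1=(h+13)LQ$. For $Z\in\RR^n$, let $\med Z$ be the $\lceil|S|/2\rceil$-th smallest of the $Z_i$, $i\in S$. We first find a combination $y'$ such that
\begin{equation}\label{eq:rough}
\#\{i\in S:y_i'>\theta\}\geq\gamma|S|,\qquad\#\{i\in S:y_i'\leq2\beta^{h+13}\}\geq\gamma|S|.
\end{equation}

For $k=0,\ldots,J$ we try to construct a combination $Y^k$ of $U^{t_0},\ldots,U^{t_1}$, with coefficients in $\{0,\ldots,17\}$, and a set $S_k\subset S$, such that
\begin{equation}\label{eq:half}
|S_k|\geq\Big(1-\frac k{4J}\Big)|S|,\qquad|Y^k_i-2^{-k}E_i^h|\leq\theta\quad(i\in S_k).
\end{equation}
We start with $Y^0=E^h=U^{t_0}$ and $S_0=S$. Suppose that $Y^k$ and $S_k$ are given, with $k<J$. As $\theta<E_i^h$ and $|S_k|\geq\frac34|S|$, we have
$$\med Y^k\geq0>\med(Y^k-2U^{t_0}).$$
Start from $Z=Y^k$. For $t=t_0+1,\ldots,t_1$ in turn, subtract $2z_tU^t$ from $Z$, where $z_t\geq0$ is the largest integer that keeps $\med Z\geq0$. Before this subtraction we have $\med(Z-2U^{t-1})<0$, so $U^{t-1}\leq18U^t$ gives $z_t\leq17$. After it we have $\med(Z-2U^t)<0$. Set $Y^{k+1}=\sum_tz_tU^t$. As $U^{t_1}=E^{h+13}$, the final vector satisfies
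$$Z=Y^k-2Y^{k+1},\qquad0\leq\med Z\leq2\beta^{h+13}.$$

If $Z_i>\theta$ for at least $\gamma|S|$ players of $S$, then $y'=Z$ satisfies \eqref{eq:rough}, because at least half of $S$ has $Z_i\leq\med Z$. If $Z_i<-\theta$ for at least $\gamma|S|$ players of $S$, then $y'=-Z$ satisfies \eqref{eq:rough}, because at least half of $S$ has $Z_i\geq0$. Otherwise fewer than $2\gamma|S|=|S|/(4J)$ players of $S$ have $|Z_i|>\theta$. We remove them from $S_k$ to get $S_{k+1}$, and \eqref{eq:half} holds for $k+1$.

Suppose that we reach $k=J$. Then $|S_J|\geq\frac34|S|$, so $|S_J|\geq2$. Sort the $\rho_i$, $i\in S_J$, and take the midpoint between the $\lfloor|S_J|/2\rfloor$-th value and the next. It lies in $(0,1)$. Truncate its binary expansion to $\rho=\sum_{k=1}^Jb_k2^{-k}$, with an error at most $\beta^6$. By \eqref{eq:rho}, $|\rho_i-\rho|\geq\beta^5/4$ on $S_J$, and each sign of $\rho_i-\rho$ occurs at least $\lfloor|S_J|/2\rfloor\geq|S|/4$ times. Put
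$$y'=F^{h+2}-\sum_{k=1}^Jb_kY^k.$$
For $i\in S_J$ we have $|y_i'-(\rho_i-\rho)E_i^h|\leq J\theta$, whereas
$$|\rho_i-\rho|E_i^h\geq\beta^{h+7}/4>(J+1)\theta.$$
So \eqref{eq:rough} holds in this case too.

It remains to move all coordinates away from zero. For $\sigma\in\{0,1\}^L$ put
$$G^\sigma=E^{h+10}+\sum_{k=1}^L\sigma_kE^{h+10+3k}.$$
By \eqref{eq:size}, $2\beta^{h+13}<G_i^\sigma<\theta$. Hence every vector $y'-G^\sigma$ satisfies (2). Also $E^{g+3}\leq\beta E^g$, so for $\sigma\neq\sigma'$ the first term in which they differ dominates, and
$$|G_i^\sigma-G_i^{\sigma'}|\geq\tfrac12\beta^{h+3L+12}>2\beta^{h+3L+13}.$$
Thus each player violates (1) for at most one $\sigma$. As $2^L>n$, some $y=y'-G^\sigma$ satisfies (1). Its coefficients have absolute value at most $17J+1\leq Q$.
\end{proof}

\subsection{An envy-free algorithm}$\,$

\medskip
\noindent\texttt{Attempt with precision $L$}\\
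\texttt{Inputs:} The intervals $W_1,W_2$ and the integer $L$.\\
\texttt{Outputs:} An envy-free division, or ``failure''.
\begin{enumerate}
\item Forget all earlier marks and mark the endpoints of $W_1,W_2$. If some $x_i$ or $x_i'$ is less than $\beta$, return ``failure''.
\item Construct the currencies of Section~\ref{sec:split}. If the input is not $L$-generic, return ``failure''.
\item Put all players in one group. For $d=1,\ldots,D$ (\emph{stage} $d$), do the following for each group $S$ with $|S|\geq2$ present at the start of the stage.
\begin{enumerate}
\item Take $y$ from Lemma~\ref{lem:split}, with $h=h_d$.
\item Each $i\in S$ with $y_i>0$ receives $z$ of her own notes from every currency whose coefficient $z$ in $y$ is positive. Each $i\in S$ with $y_i<0$ receives $|z|$ of her own notes from every currency whose coefficient $z$ is negative.
\item Split $S$ into two groups according to the sign of $y_i$.
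\end{enumerate}
\item Divide all the unallocated cake by Proposition~\ref{prop:rest}.
\end{enumerate}

Different stages use different currencies, so there are enough notes. Item (3) needs no query. An attempt therefore costs $n^2L^{\bigO(1)}$ queries.

\begin{Lem}\label{lem:correct}
On an $L$-generic input, the attempt returns a division such that $\mu_i(\CC_i)>\mu_i(\CC_j)$ for all $i\neq j$.
\end{Lem}

\begin{proof}
A split multiplies the size of a group by at most $1-\gamma$, and $n(1-\gamma)^D\leq ne^{-L/4}<1$. So any two players $i,j$ are separated at some stage $d$. We follow the \emph{advantage} of $i$, that is, her value for her own share minus her value for the share of $j$. In one stage a player receives at most $Q(T+1)\leq2Q^3$ notes.

Consider a stage at the start of which $i$ and $j$ are in the same group. Write $y=y^+-y^-$, collecting the terms with positive and with negative coefficients. Player $i$ values her new notes at least $\max(y_i^+,y_i^-)-2Q^32^{-Q}$. She values those of $j$ at most $y_i^+$ if $y_j>0$, and at most $y_i^-$ otherwise. Hence her advantage falls by at most $2Q^32^{-Q}$ at each stage before $d$. At stage $d$ it grows by at least $|y_i|-2Q^32^{-Q}$.

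At a stage $d'>d$, each note is worth at most $\beta^{h_{d'}}$ to $i$. Her advantage then falls by at most $2Q^3\beta^{h_{d'}}\leq\beta^{h_{d'}-1}$. In item (4) it falls by at most $2^{-Q/2}$. The final advantage is thus at least
$$\beta^{h_d+3L+13}-2\beta^{h_d+4L-1}-2DQ^32^{-Q}-2^{-Q/2}.$$
For large $L$, the second term is less than half of the first. The first is at least $2^{-49L^4}$, while the last two total at most $2\cdot2^{-L^5/2}$. So the advantage is positive.
\end{proof}

\noindent\texttt{Envy-free division algorithm}\\
\texttt{Inputs:} The intervals $W_1,W_2$.\\
\texttt{Outputs:} An envy-free division.
\begin{enumerate}
\item Set $L_1=\max(L_0,\lceil4\log_2n\rceil)$. Run the attempts with $L=L_1,2L_1,4L_1,\ldots$ until one succeeds.
\item In parallel, alternating the queries, run the algorithm of \cite{AM}. Return the first division obtained.
\end{enumerate}

The second item at most doubles the number of queries. Its only purpose is to make the algorithm stop on every input. Raising the precision until a random gap becomes visible is a familiar device in smoothed analysis, see \cite{BV}.

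\section{Complexity analysis}\label{sec:complexity}
\subsection{Most inputs are generic}
The hypothesis is used only in the next lemma.

\begin{Lem}\label{lem:generic}
If $H_3(\phi)$ holds and $L\geq\max\big(L_0,8\log_2(n\phi)\big)$, then the input is $L$-generic with probability at least $1-2^{-L/2}$.
\end{Lem}

\begin{proof}
On $W_1$ the procedure of Proposition~\ref{prop:currency} depends only on the $\nu_i$, and on $W_2$ only on the $\nu_i'$. The rates it produces, before multiplication by the weights, are therefore not random. Thus, for each $h$,
$$\ln\rho_i=\ln(x_i'/x_i)+\kappa_{i,h},$$
where $\kappa_{i,h}$ is a constant. For given $h$ and $i\ne j$, the event $|\ln\rho_i-\ln\rho_j|<\beta$ then has probability at most $2\phi\beta$. So the input fails to be $L$-generic with probability at most
$$n\phi\beta+Dn^2\phi\beta\leq13L^2\,2^{L/4}\,2^{-L}\leq2^{-L/2}.\qedhere$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
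The output is always envy-free, by Lemma~\ref{lem:correct} and \cite{AM}. Let $c_0=\max(L_0,8)$, $\ell_0=c_0\log_2(n\phi)$ and $\ell\geq\ell_0$. As $\ell\geq L_1$, one of the precisions $L=2^kL_1$ lies in $[\ell,2\ell]$. The attempts up to this one, together with the parallel queries, cost at most $n^2\ell^{\,c}$ for an absolute constant $c$. Hence
$$\{C(\mu_1,\ldots,\mu_n)>n^2\ell^{\,c}\}\subset\{\text{the input is not $L$-generic}\},$$
and Lemma~\ref{lem:generic} gives the probability estimate. Integrating it, we get
$$\EE\big(C(\mu_1,\ldots,\mu_n)\big)\leq n^2\ell_0^{\,c}+n^2\int_{\ell_0}^\infty c\,\ell^{\,c-1}2^{-\ell/2}\,d\ell=\bigO\big(n^2\log^c(n\phi)\big).\qed$$

\section{Construction of the currencies}\label{sec:constr}
We now prove Propositions~\ref{prop:currency} and~\ref{prop:rest}. We first cut \emph{coins} of many sizes, whose values are controlled only up to a relative error $Q^{-\bigO(1)}$. We then use them to halve the envy repeatedly. The input is arbitrary in this section, and $n=1$ is allowed. Set
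$$T=Q^2,\quad\Lambda=8Q^3,\quad N=Q^8,\quad K=Q^{22},\quad\delta=Q^{-5},\quad\alpha=Q^{-10}.$$

\subsection{Coins}
The first lemma uses an ascending exchange procedure of the kind found in \cite{ABKR,CKMS}.

\begin{Lem}\label{lem:fine}
Let $R$ be a piece with $\mu_i(R)>0$ for all $i$. In $nQ^{\bigO(1)}$ steps we obtain disjoint pieces $A_1,\ldots,A_n\subset R$ and numbers $w_i$ such that, for all $i,j$,
$$\frac{\mu_i(R)}{2n}\leq w_i\leq2\mu_i(R),\qquad\mu_i(A_j)\leq w_i,\qquad\mu_i(A_i)\geq\Big(1-\frac1K\Big)w_i.$$
We also obtain a partition of $R$ into at most $nK+1$ pieces, each worth at most $w_i/K$ to every player $i$.
\end{Lem}

\begin{proof}
Give player $i$ a set of $K$ empty slots, each with \emph{demand} $\mu_i(R)/(3nK)$. The part of $R$ that is in no slot is the \emph{pool}. A piece \emph{meets} the demand of a slot if the owner of the slot values it at least that much.

While the pool meets some demand, find its shortest prefix that meets some demand. This takes one step, since only the smallest demand of each player matters. Put this prefix in a slot whose demand it meets, return the former content of the slot to the pool, and multiply the demand of the slot by $1+1/K$. A demand larger than $\mu_i(R)$ is never met, so each slot is filled $\bigO(K\log(nK))$ times.

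Let $w_i/K$ be the smallest final demand of player $i$. The prefixes were minimal and demands only grow. Hence the content of every slot is worth at most $w_i/K$ to $i$, and so is the final pool. This gives the partition, and also $\mu_i(R)\leq(nK+1)w_i/K\leq2nw_i$. In particular every demand has grown, so every slot is filled. Its content is worth to its owner exactly its demand divided by $1+1/K$. The unions $A_i$ of the slots of each player satisfy the remaining inequalities.
\end{proof}

\begin{Lem}\label{lem:coins}
Let $R$ be a piece, with the measures rescaled so that $\mu_i(R)=1$. In $nQ^{\bigO(1)}$ steps we obtain vectors $u^1,\ldots,u^T$ with
\begin{equation}\label{eq:units}
u^t\leq2u^{t+1}\quad(t<T),\qquad\frac{\alpha}{4n}2^{-\lceil t/Q\rceil}\leq u_i^t\leq12\alpha\,2^{-\lceil t/Q\rceil},
\end{equation}
and the following pieces of $R$, all disjoint.
\begin{enumerate}
\item For each level $t$ and player $j$, there are $N$ \emph{coins of $j$}. Each is worth at least $(1-5\delta)u_j^t$ to $j$, and at most $(1+5\delta)u_i^t$ to every player $i$.
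\item There are at most $nK+1$ \emph{spare pieces}. To every player $i$, each is worth at most $u_i^1$ and their union is worth at least $1/3$.
\end{enumerate}
\end{Lem}

\begin{proof}
We construct pieces $R=R_0\supset R_1\supset\cdots\supset R_{Q+1}$. For $r=0,\ldots,Q$, Lemma~\ref{lem:fine} applied to $R_r$ gives pieces $A_j^r$ and a vector $w^r$. Every cell of $R_r$ is then worth at most $w_i^r/K$ to player $i$. We shall choose $R_{r+1}$ so that, for all $i,j$,
\begin{equation}\label{eq:pass}
\begin{split}
|\mu_i(R_{r+1})-\tfrac12\mu_i(R_r)|&\leq\delta\mu_i(R_r),\\
|\mu_i(A_j^r\cap R_{r+1})-\tfrac12\mu_i(A_j^r)|&\leq\delta w_i^r.
\end{split}
\end{equation}
For $r\geq1$, the set $R_r\setminus R_{r+1}$ will supply the levels $t=(r-1)Q+s+1$, $0\leq s<Q$, with
$$u^t=\alpha\big(w^r+2^{-s}w^{r-1}\big).$$

Send each cell $e$ of $R_r$, independently, to at most one destination. It goes to $R_{r+1}$ with probability $1/2$. If $r\ge1$, it goes to any given coin of $j$ at level $(r-1)Q+s+1$ with probability
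$$\alpha\big(\mathbf 1[e\subset A_j^r]+2^{1-s}\,\mathbf 1[e\subset A_j^{r-1}]\big).$$
These last probabilities add up to at most $\alpha N(Q+4)\leq1/2$. The expected value of such a coin to player $i$ is
$$\alpha\big(\mu_i(A_j^r)+2^{1-s}\mu_i(A_j^{r-1}\cap R_r)\big).$$
By Lemma~\ref{lem:fine} and by \eqref{eq:pass} for $r-1$, it is at most $(1+2\delta)u_i^t$. If $i=j$, it is at least $(1-3\delta)u_i^t$.

Bernstein's inequality says that a sum $X$ of independent variables in $[0,b]$ with $\EE X\leq v$ satisfies
$$\PP(|X-\EE X|>\delta v)\leq2\exp\big(-\delta^2v/(3b)\big).$$
Take $b=w_i^r/K$. Take $v=2u_i^t$ for a coin, and $v=\mu_i(R_r)$ or $v=w_i^r$ for the two lines of \eqref{eq:pass}. In each case $\delta^2v/b\geq\delta^2\alpha K=Q^2$. There are at most $3n^2QN$ conditions, and $6n^2QNe^{-Q^2/3}<1$. So some outcome satisfies both \eqref{eq:pass} and (1). The mediator knows the values of all cells and takes the first such outcome in a fixed order. This uses neither queries nor randomness.

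By \eqref{eq:pass}, $2^{-r-1}\leq\mu_i(R_r)\leq2^{-r+1}$, which gives the bounds on $u_i^t$. The inequality $u^t\leq2u^{t+1}$ is clear when $s<Q-1$. For $s=Q-1$ we use
$$w_i^{r-1}\leq2\mu_i(R_{r-1})\leq6\mu_i(R_r)\leq12nw_i^r\leq2^{Q-1}w_i^r,$$
which gives $u^t\leq2\alpha w^r\leq2u^{t+1}$.

Finally, the spare pieces are the intersections of $R_0\setminus R_1$ with the pieces of the partition of $R_0$ from Lemma~\ref{lem:fine}. They satisfy (2), since $w^0/K\leq\alpha w^0\leq u^1$.
\end{proof}

\subsection{Halving the envy}
Envy can be removed by reassigning the pieces and paying subsidies \cite{HS}, and the subsidies can be paid in cake \cite{MS}. But along a chain of envious players, the subsidies may be $n$ times larger than the envy. Our coins are too inaccurate for that. We therefore give each player several pieces, and give up one per player at each level. The surplus keeps the chains short, for the same reason that augmenting paths are short in expanding graphs \cite{Motwani}.

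\begin{Def}
An \emph{$m$-fold assignment} is a family of $nm$ disjoint, possibly empty pieces, called \emph{lots}, with $m$ lots for each player. Its \emph{top} is the vector $V$, where $V_i$ is the largest value of any lot to player $i$. It has \emph{defect at most} $e\in\RR^n$ if every lot of each player $i$ is worth at least $V_i-e_i$ to her.
\end{Def}

\begin{Lem}\label{lem:halve}
Let $2\leq m\leq2Q^2$. Consider an $m$-fold assignment with top $V$ and defect at most $4u^t$, and $32Q^5$ coins of level $t$ for each player, disjoint from the lots. Without any query we obtain an $(m-1)$-fold assignment with defect at most $2u^t$, whose top $V'$ satisfies
$$\tfrac12\Lambda u^t\leq V'-V\leq3\Lambda u^t.$$
Its lots are distinct old lots to which some of these coins have been added.
\end{Lem}

\begin{proof}
Measure all values of player $i$ in units of $u_i^t$, and let $v_{ig}$ be her value for lot $g$. Represent each player by $m-1$ identical buyers. Assign distinct lots to all the buyers so as to maximize the total value. By linear programming duality \cite{SS}, there are prices $p_g\geq0$, equal to zero on the unsold lots, such that each buyer of player $i$ gets a lot attaining
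$$\pi_i=\max_g(v_{ig}-p_g)\leq V_i.$$

For $x\geq0$ put $I(x)=\{i:\pi_i<V_i-x\}$. Let $i\in I(x+4)$ and let $g$ be one of her $m$ old lots. Then $p_g\geq v_{ig}-\pi_i>x$. So $g$ is sold to a buyer of some player $j$, and $\pi_j=v_{jg}-p_g<V_j-x$. This proves
$$m\,|I(x+4)|\leq(m-1)\,|I(x)|.$$
Consequently $|I(\Lambda)|\leq n(1-1/m)^{2Q^3}\leq ne^{-Q}<1$. Thus $\pi_i\geq V_i-\Lambda$ for all $i$, and every sold lot has price at most $\Lambda$.

Discard the unsold lots. If $g$ is sold to a buyer of $j$, give it to $j$ and add to it $\lfloor2\Lambda-p_g\rfloor$ coins of $j$. Each player uses at most $2\Lambda m\leq32Q^5$ coins. Since $2\Lambda\cdot5\delta\leq1/2$, every new lot is worth at most $\pi_i+2\Lambda+1/2$ to player $i$. Each of her own new lots is worth at least $\pi_i+2\Lambda-3/2$ to her. The claims follow.
\end{proof}

Since $2u^t\leq4u^{t+1}$, the lemma can be applied at the consecutive levels $t,\ldots,T$. By \eqref{eq:units}, each coordinate of the final defect is at most $2u^T_i\leq2^{-Q}$.

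\subsection{Proof of Proposition~\ref{prop:currency}}
Apply Lemma~\ref{lem:coins}. For each $t$, start from the $(Q+T-t+1)$-fold assignment whose lots are all empty. Apply Lemma~\ref{lem:halve} at the levels $t,\ldots,T$, always with unused coins. Each level is used at most $T$ times and $32Q^5T\leq N$, so there are enough coins. The result is a $Q$-fold assignment with defect at most $2^{-Q}$. It is a currency whose rate $U^t$ is its top.

Put $\Sigma^t=u^t+\cdots+u^T$. Then
$$\tfrac12\Lambda\Sigma^t\leq U^t\leq3\Lambda\Sigma^t.$$
By \eqref{eq:units} we have $\Sigma^t\leq3\Sigma^{t+1}$, and so $U^t\leq18U^{t+1}$. With $r=\lceil t/Q\rceil$, we also have $\alpha2^{-r}/(4n)\leq\Sigma_i^t\leq24Q\alpha2^{-r}$. Therefore
$$\frac{2^{-r}}{nQ^7}\leq U_i^t\leq576\,Q^{-6}2^{-r}\leq2^{-r}.\qed$$

\subsection{Proof of Proposition~\ref{prop:rest}}
We work in rounds. Let $R$ be the part of the given piece that is still unallocated, and put $\tau=2^{-Q/2-1}$. Player $i$ is \emph{active} if $\mu_i(R)>\tau$. If nobody is active, we give $R$ to player $1$ and stop. Otherwise, let $k$ be the number of active players. Apply Lemma~\ref{lem:coins} to them alone, and let $\lambda$ be the average of their rescaled measures $\mu_i/\mu_i(R)$.

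One step splits a piece $P$ into two parts of $\lambda$-measure at least $\lambda(P)/4$, by a weighted median cut as in \cite{Aziz}. Each active player indicates a point that halves $P$ for her, and we cut at a median of these points for the weights $\mu_i(P)/\mu_i(R)$. Each of the two parts is then worth at least half of $P$ to players who carry at least half of the weight.

Put $m=T+1$. Starting from the spare pieces, split a piece of largest $\lambda$-measure in this way, $km$ times in succession. There are never more than $3kK$ pieces, and their total measure is at least $1/3$. So every piece created by a split has measure at least $1/(36kK)$. At the end, at least $km$ of the pieces are of this kind. Give $m$ of them to each active player. This $m$-fold assignment has defect at most $u^1$.

Apply Lemma~\ref{lem:halve} at the levels $1,\ldots,T$, and allocate to each active player her one remaining lot. This ends the round, which took $kQ^{\bigO(1)}$ steps. The envy of an active player towards anybody has grown by at most $2^{-Q}$. The allocated lots have total $\lambda$-measure at least $1/(36K)$. In other words, if $f_i$ is the fraction of $\mu_i(R)$ that was allocated, then $\sum_{i\text{ active}}f_i\geq k/(36K)$.

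Consider the potential
$$\Phi=\sum_{i\text{ active}}\Big(1+\ln\frac{\mu_i(R)}\tau\Big)\in[0,nQ].$$
In a round, the term of $i$ falls by $-\ln(1-f_i)\geq f_i$ if she stays active, and by at least $1\ge f_i$ otherwise. So the sum of the numbers $k$ over all rounds is at most $36KnQ$. This gives $nQ^{\bigO(1)}$ steps in total, and at most $36KnQ$ rounds.

Everything allocated after a player becomes inactive is worth at most $\tau$ to her. Her final envy is therefore at most $\tau+36KnQ\,2^{-Q}\leq2^{-Q/2}$.\qed

\section{Lower bounds}\label{sec:lower}
We now prove Theorem~\ref{thm:lower}. The length of a piece $P$ is denoted by $|P|$.

\subsection{The instance}
For $1\leq i,k\leq n$ put $s_{ik}=\cos(2\pi ik/n)+\sin(2\pi ik/n)$. This is the Hartley matrix. It is symmetric, its square is $n$ times the identity, and its last column consists of ones. Hence $\sum_ks_{ik}=n\,\mathbf 1[i=n]$. Define the stochastic matrix $\mathcal A=(a_{ik})$ by
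$$a_{ik}=\frac{1+s_{ik}/2}{r_i},\qquad r_i=n\ \ (i<n),\qquad r_n=\frac{3n}2.$$
Its last row is constant. For large $n$, all the densities $nm_{ik}$ allowed in Theorem~\ref{thm:lower} lie in $[1/4,2]$.

\begin{Lem}\label{lem:inverse}
The matrix $\MM$ is non-singular. If $\|z\|_\infty\leq1$, then
$$|z_k|\leq5\|\MM z\|_1+5/n\qquad\text{for all }k<n.$$
\end{Lem}

\begin{proof}
We have $r_i(\mathcal Az)_i=n(\mathcal Az)_n+\frac12\sum_ls_{il}z_l$. Multiplying by $s_{ki}$ and summing over $i$ gives
$$z_k=\frac2n\sum_is_{ki}r_i(\mathcal Az)_i-2n\,\mathbf 1[k=n]\,(\mathcal Az)_n.$$
The first term has absolute value at most $5\|\mathcal Az\|_1$. Each coordinate of $\mathcal Az-\MM z$ has absolute value at most $n^{-2}$, and the inequality follows. If $\MM z=0$ and $\|z\|_\infty=1$, the same identity gives $\|z\|_\infty\leq7/n$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
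Let $\CC_1,\ldots,\CC_n$ be the output, and let $q_i$ be the number of queries put to player $i$. Fix $i$. Cut the cake into cells at a finite set of points which contains the at most $2q_i$ points occurring in her queries and answers. For $j\neq i$, let $\widehat\CC_j$ be the union of the cells that meet $\CC_j$ in positive length.

Inside each of these cells, we can move an arbitrarily large proportion (less than one) of the mass of $\mu_i$ into $\CC_j$. The density stays positive and every cell keeps its mass. So no answer changes, and the algorithm gives the same output. The value of $\CC_i$ does not increase, while that of $\CC_j$ comes arbitrarily close to $\mu_i(\widehat\CC_j)$. The output must still be correct. Hence in case (1),
\begin{equation}\label{eq:cert1}
\mu_i(\widehat\CC_j)\leq\mu_i(\CC_i).
\end{equation}
In case (2) we also cut at the endpoints of the $W_k$, so that the witness matrix is unchanged, and we get
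\begin{equation}\label{eq:cert2}
\mu_i(\widehat\CC_j)\leq1/n.
\end{equation}

\medskip
\noindent\emph{Case (1).} We use at most $2q_i+1$ cells. By \eqref{eq:cert1}, each is worth at most $\mu_i(\CC_i)$ to player $i$. So $2q_i+1\geq1/\mu_i(\CC_i)$. The densities are at most $2$, hence $\sum_i\mu_i(\CC_i)\leq2$. The Cauchy--Schwarz inequality gives $\sum_i(2q_i+1)\geq n^2/2$.

\medskip
\noindent\emph{Case (2).} Super envy-freeness and the bounds on the densities give $|\CC_j|\leq4/n$, and then $\mu_j(\CC_j)\leq8/n$. Put $y_{lj}=\mu_l(\CC_j)-1/n$. Each row of this matrix has sum zero, and only its diagonal entry is positive. Therefore
$$\sum_{l,j}|y_{lj}|=2\sum_ly_{ll}\leq14.$$
Call $j$ \emph{good} if $\sum_l|y_{lj}|\leq112/n$. At most $n/8$ indices are not good, so the good shares have total length at least $1/2$. For good $j$, apply Lemma~\ref{lem:inverse} to $z_k=n|\CC_j\cap W_k|-1/n$. As $(\MM z)_l=y_{lj}$, we obtain
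\begin{equation}\label{eq:thin}
|\CC_j\cap W_k|\leq566/n^2\qquad(k<n).
\end{equation}

Return to player $i$, for whom we use at most $2q_i+n$ cells. Let $Z$ be the union of the cells that lie in at least two of the sets $\widehat\CC_j$, $j\neq i$. By \eqref{eq:cert2},
$$1-\mu_i(\CC_i)+\mu_i(Z)\leq\sum_{j\neq i}\mu_i(\widehat\CC_j)\leq1-\frac1n.$$
So $\mu_i(Z)\leq7/n$ and $|Z|\leq28/n$. Remove $Z$, $\CC_i$ and $W_n$ from the union of the good shares. What remains has length at least $1/2-33/n\geq1/4$. Inside one cell, this remainder belongs to a single good share and to a single $W_k$ with $k<n$. By \eqref{eq:thin}, it follows that $2q_i+n\geq n^2/2264$. This holds for every $i$, and so $\sum_iq_i=\Omega(n^3)$.\qed

\section*{Conclusion}
Under $H_3(\phi)$ with $\phi$ polynomial in $n$, exact envy-free division takes $n^2$ expected queries up to a polylogarithmic factor, and some such distributions require $\Omega(n^2)$. For the same class of distributions, super envy-free division can require $\Omega(n^3)$.

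The worst-case complexity is not settled here. Theorem~\ref{thm:main} does restrict the possible hard inputs: a lower bound $n^{2+b}$ with $b>0$ could not survive an inverse-polynomial perturbation of this kind.

\end{document}
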